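# Ergodicity for Langevin Equations Out of Equilibrium: Pointwise, $L^2$ and Entropic Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mattingly, Stuart and Higham proved that the Langevin equation is geometrically ergodic in weighted total variation when the noise matrix is invertible and the smooth potential $F\ge0$ satisfies $\langle q,\nabla F\rangle\ge c(F+|q|^2)-1/c$. The invariant measure $\pi$ is in general not explicit. Under the same hypotheses we prove exponential convergence in $L^r(\pi)$ for $1<r<\infty$, together with a pointwise lower bound on the transition density $\rho_t$. If also $|\nabla F|\le Ce^{CF}$, the matching upper bound holds, so that
$$\Big|\log\frac{\rho_t(x,y)}{\pi(y)}\Big|\le Ce^{-\lambda t}\big(1+H(x)+H(y)\big),\qquad t\ge1,$$
where $H$ is the energy. Hypercontractivity and exponential decay of relative entropy follow. An example shows that this growth condition is sharp. No bound on the Hessian and no closeness to equilibrium is assumed.

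The proofs rest on a version of the Harris theorem which treats a chain and its time reversal together. It also applies to hypoelliptic Hamiltonian systems whose heat baths remove a fixed fraction of any large energy in a fixed time. These include polynomial oscillator chains with coupling at least as strong as the pinning. For such systems we obtain $L^r(\pi)$ convergence, and bounds on $\pi$ in terms of the lowest and highest bath temperatures.

**Key Words:** Geometric Ergodicity, Langevin Equation, Non-Equilibrium Steady States, Time Reversal, Hypocoercivity, Hypercontractivity, Oscillator Chains.

## 1 Introduction

The aim of this paper is to determine how strongly a Langevin equation converges to its steady state when that state is not a Gibbs measure. The starting point is [16, Theorem 3.2], which concerns
$$dq=p\,dt,\qquad dp=-\gamma p\,dt-\nabla F(q)\,dt+\sigma\,dW. \tag{1.1}$$
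There $\sigma$ is any invertible matrix and $F$ satisfies Condition 3.1 below. The theorem states that expectations converge exponentially for observables bounded by a power of the energy $H=\frac12|p|^2+F(q)$. Unless $\sigma\sigma^T$ is a multiple of the identity, different directions are held at different temperatures, and there is in general no formula for the invariant measure $\pi$. We show that convergence nonetheless takes place pointwise, relative to $\pi$, in the form familiar from Mehler's formula:
$$\Big|\log\frac{\rho_t(x,y)}{\pi(y)}\Big|\le Ce^{-\lambda t}\big(1+H(x)+H(y)\big),\qquad t\ge1. \tag{1.2}$$
The lower bound in (1.2) needs only the hypotheses of [16], and it implies their theorem. Convergence in the operator norm of $L^r(\pi)$, $1<r<\infty$, also needs only those hypotheses. The upper bound, which yields decay of entropy, is proved when $|\nabla F|\le Ce^{CF}$, and can fail under any faster growth.

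Section 2 contains the Markov chain result on which everything rests. It strengthens the conclusion of [16, Theorem 2.5] under additional assumptions. Some addition is unavoidable, since a geometrically ergodic chain need not have a spectral gap in $L^2(\pi)$ [14]. The main observation is as follows. Suppose that $\pi$ lies between two decaying exponentials of the energy, and that $e^{-\theta H}$ is contracted by the evolution of densities. Then $\log(e^{-\theta H}/\pi)$ is a Lyapunov function for the time-reversed chain, and it is comparable with $H$. The Harris theorem can therefore be applied in both directions of time with the same weight. The proof is in the Appendix.

Section 3 treats (1.1), with a non-conservative force of lower order allowed. The class of potentials in the total variation theorem has been enlarged in [24, 10]. Convergence in $L^2$ and in entropy is well developed when $\pi$ is the Gibbs measure; see [22, 5, 3] and, for sharp recent estimates, [7, 15]. Weighted $L^2$ estimates are derived from Lyapunov functions in [2]. Out of equilibrium, the results we know of in $L^2(\pi)$ or in entropy, for concrete classes of forces, are either perturbative [13, 17] or assume a globally Lipschitz drift with a contractivity property [23, 19, 11]. The closest is Monmarché's theorem [19]. Those papers admit some non-gradient Lipschitz forces which we do not, but they exclude the quartic double well with two temperatures. Our results cover every polynomial potential satisfying Condition 3.1, at arbitrary temperatures.

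Section 4 allows the friction and the noise to act on only some of the momenta. For oscillator networks, convergence in weighted total variation is due to [21, 4], and we use an energy estimate from [4]. Upper bounds on the steady state of a related chain model are in [6], and its low-temperature asymptotics are studied in [20]. We prove a global lower bound on the steady state and convergence in $L^r(\pi)$. To our knowledge both are new for strongly anharmonic chains. We do not prove the upper bound in (1.2), or decay of entropy, in this degenerate setting. None of our rates is explicit.

Throughout, $C,c,\lambda,\delta$ are positive constants which may change from line to line. They do not depend on the points $x,y$ or on time.

## 2 Geometric Ergodicity in Both Directions of Time

Consider a Markov chain on $\mathbb R^N$ with kernel $P(x,dy)=\rho(x,y)\,dy$. Set $\rho^{(1)}=\rho$ and $\rho^{(n+1)}(x,y)=\int\rho^{(n)}(x,z)\rho(z,y)\,dz$. Observables and densities evolve by
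$$Pg(x)=\int\rho(x,y)g(y)\,dy,\qquad Qg(y)=\int g(x)\rho(x,y)\,dx .$$
We write $\mathrm{Ent}(\mu|\pi)$ for relative entropy.

We use the Harris theorem in the following form [18, 9]. Let $\mathcal P$ be a Markov kernel, and let $w\ge1$ satisfy $\mathcal Pw\le\alpha w+C$ with $\alpha<1$. Suppose that on each sublevel set of $w$, and for all large $n$, the measures $\mathcal P^n(x,\cdot)$ dominate a common nonzero measure. Then $\mathcal P$ has a unique invariant probability measure $\pi$, we have $\pi(w)<\infty$, and
$$\int w\,d\big|\mathcal P^n(x,\cdot)-\pi\big|\le Ce^{-\lambda n}w(x). \tag{2.1}$$

**Assumption 2.1** *The density $\rho$ is continuous. For every compact $K$, $\rho^{(n)}>0$ on $K\times K$ for all sufficiently large $n$.*

**Assumption 2.2** *There are a continuous $U:\mathbb R^N\to[1,\infty)$, tending to infinity at infinity, and $\theta_+>0$ with the following property. For each $\theta\in(0,\theta_+)$ there are $C,\delta>0$ such that*
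$$Pe^{\theta U}\le Ce^{(\theta-\delta)U},\qquad Qe^{-\theta U}\le Ce^{-(\theta+\delta)U}.$$

**Lemma 2.3** *Let Assumptions 2.1 and 2.2 hold. The chain has a unique invariant probability measure $\pi$. For every $\theta\in(0,\theta_+)$ we have $\pi(e^{\theta U})<\infty$, and the density $\pi(y):=\int\rho(x,y)\pi(dx)$ satisfies $\pi(y)\le C_\theta e^{-\theta U(y)}$ for all $y$.*

The last assumption says that no state is more than exponentially unlikely.

**Assumption 2.4** *There is a $C$ such that $\pi(y)\ge e^{-CU(y)}$ for all $y$.*

Put $k_n(x,y)=\rho^{(n)}(x,y)/\pi(y)$.

**Theorem 2.5** *Let Assumptions 2.1, 2.2 and 2.4 hold. There are $C,\lambda>0$ for which the following statements hold.*

*(i) For all $x,y$ and $n\ge1$,*
$$k_n(x,y)\ge1-Ce^{-\lambda n}\big(U(x)+U(y)\big).$$

*(ii) For each $r\in(1,\infty)$ there are $C_r,\lambda_r>0$ such that, for all $g\in L^r(\pi)$ and $n\ge0$,*
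$$\|P^ng-\pi(g)\|_{L^r(\pi)}\le C_re^{-\lambda_rn}\|g\|_{L^r(\pi)}.$$

*(iii) Suppose that $\rho(x,y)\ge e^{-B(U(x)+U(y))}$ for some $B$. Then, for $n\ge1$,*
$$\log k_n(x,y)\ge-Ce^{-\lambda n}\big(U(x)+U(y)\big).$$

*(iv) Suppose that $\rho(x,y)\le e^{B(U(x)+U(y))}$ for some $B$. Then, for all large $n$,*
$$\log k_n(x,y)\le Ce^{-\lambda n}\big(U(x)+U(y)\big),\qquad \|P^n\|_{L^2(\pi)\to L^4(\pi)}=1 .$$
*Moreover $\mathrm{Ent}(\mu P^n|\pi)\le Ce^{-\lambda n}\mathrm{Ent}(\mu|\pi)$ for every probability measure $\mu$ and every $n\ge0$.*

The constant $B$ in (iii) and (iv) may be arbitrarily large, so crude one-step estimates suffice.

**Corollary 2.6** *Suppose in addition that $P=P_\tau$ for a Markov process with continuous transition densities $\rho_t$, that $\pi(\cdot)$ is continuous, and that $P_se^{\theta U}\le Ce^{\theta U}$ for some $\theta>0$ and all $s\le\tau$. Then $\pi$ is the unique invariant probability measure of the process. Theorem 2.5 holds with $n$ replaced by real $t$ and $k_n$ by $\rho_t/\pi$, where $t\ge\tau$ in (i) and (iii).*

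**Proof** The measure $\pi P_s$ is invariant for $P$, so it equals $\pi$. Hence $P_s$ contracts $L^r(\pi)$ norms and relative entropy, which extends the statements about these quantities.

Write $t=n\tau+s$ with $0\le s<\tau$ and $n\ge1$. For every $x$ and almost every $y$,
$$\rho_t(x,y)/\pi(y)=\int P_s(x,dz)\,k_n(z,y).$$
Jensen's inequality gives $P_sU\le CU$, and $P_se^{\varepsilon U}\le e^{C\varepsilon U}$ for $0<\varepsilon\le\theta$. The first bound extends (i) and, by concavity of the logarithm, (iii). The second extends (iv). Continuity then gives the estimates for every $y$. □

## 3 The Langevin Equation

Let $\gamma>0$ and let $\sigma\in\mathbb R^{d\times d}$ be invertible. For $x=(q,p)\in\mathbb R^{2d}$ consider
$$dq=p\,dt,\qquad dp=\big(-\gamma p-\nabla F(q)+b(q)\big)dt+\sigma\,dW. \tag{3.1}$$
Write $H=\frac12|p|^2+F(q)$ and $A=\frac12\sigma\sigma^T$, and let $\mathcal L$ be the generator.

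**Condition 3.1** *The functions $F$ and $b$ are $C^\infty$ and $F\ge0$. For some $c>0$,*
$$\langle q,\nabla F(q)\rangle\ge c\big(F(q)+|q|^2\big)-1/c ,$$
*and $|b(q)|^2/(1+F(q))\to0$ as $|q|\to\infty$.*

When $b=0$ this is equivalent to [16, Condition 3.1], as one sees by taking the parameter $\beta$ there small. Part of our result needs one more condition, which every polynomial satisfying Condition 3.1 obeys.

**Condition 3.2** *There is a $C$ such that $|\nabla F|\le Ce^{CF}$.*

**Theorem 3.3** *Let Condition 3.1 hold. Then (3.1) has a unique invariant probability measure $\pi$, with a continuous density, and there are $C,\lambda>0$ such that the following hold.*

*(a) $e^{-C(1+H)}\le\pi\le Ce^{-H/C}$.*

*(b) For each $r\in(1,\infty)$ there are $C_r,\lambda_r>0$ such that, for all $g\in L^r(\pi)$ and $t\ge0$,*
$$\|P_tg-\pi(g)\|_{L^r(\pi)}\le C_re^{-\lambda_rt}\|g\|_{L^r(\pi)}.$$

*(c) For all $x,y$ and $t\ge1$,*
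$$\log\frac{\rho_t(x,y)}{\pi(y)}\ge-Ce^{-\lambda t}\big(1+H(x)+H(y)\big).$$

*If Condition 3.2 also holds, then so do the following.*

*(d) The two-sided estimate (1.2) holds for all $x,y$ and $t\ge1$.*

*(e) $\|P_t\|_{L^2(\pi)\to L^4(\pi)}=1$ for large $t$, and $\mathrm{Ent}(\mu P_t|\pi)\le Ce^{-\lambda t}\mathrm{Ent}(\mu|\pi)$ for every probability measure $\mu$ and all $t\ge0$.*

**Proof** We use the Lyapunov function of [16],
$$V=1+H+\frac\gamma2\langle q,p\rangle+\frac{\gamma^2}4|q|^2\ \ge\ 1+F+\frac18|p|^2+\frac{\gamma^2}{12}|q|^2 .$$
Integrating Condition 3.1 along rays gives $F\ge c|q|^2-C$, so $V$ is comparable with $1+H$. Since
$$\mathcal LV=-\frac\gamma2\big(|p|^2+\langle q,\nabla F\rangle\big)+\operatorname{tr}A+\Big\langle b,p+\frac\gamma2q\Big\rangle,$$
there are $a,C_1>0$ such that
$$\mathcal LV\le-aV+C,\qquad\langle\nabla_pV,A\nabla_pV\rangle\le C_1V. \tag{3.2}$$

We also use the *anti-damped* equation, obtained from (3.1) by replacing $\gamma$ with $-\gamma$. Objects belonging to it carry a hat. Both generators map $1+H$ to a function bounded above by $C(1+H)$, so neither process explodes. Both equations satisfy Hörmander's bracket condition, so their transition densities are smooth [12].

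Apply Section 2 with $P=P_1$ and $U=V$. Lemma 3.5 gives Assumption 2.2 and the moment bound in Corollary 2.6. Lemma 3.6 gives Assumption 2.1 and the hypothesis of Theorem 2.5(iii). Integrating Lemma 3.6 against $\pi(dx)$ gives Assumption 2.4. With Lemma 2.3, this proves (a).

Let $R(q,p)=(q,-p)$. By Lemma 3.4, $\pi(y)=e^{\gamma d}\hat P_1(\pi\circ R)(Ry)$. A Markov kernel with continuous density maps bounded functions to continuous ones, by Scheffé's lemma. Hence $\pi$ is continuous, and Corollary 2.6 gives (b) and (c).

Under Condition 3.2, Lemma 3.7 gives the hypothesis of Theorem 2.5(iv). This proves (e), and (d) for large $t$. On a bounded interval $[1,t_0]$, the upper bound in (d) follows from Lemma 3.7 and (a). □

**Remark** Part (c) implies the theorem of [16]. Since $1-k\le-\log k$, it gives
$$\|P_t(x,\cdot)-\pi\|_{TV}\le\min\{2,\,Ce^{-\lambda t}V(x)\}.$$
When $b=0$, [16, Lemma 3.3] gives the moment bound $P_tV^{2l}\le C+e^{-ct}V^{2l}$. The Cauchy–Schwarz inequality then yields $|P_tg-\pi(g)|\le Ce^{-\lambda't}V^l$ for $|g|\le V^l$ and $l\ge1$. □

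The proof used four lemmas. The first is the classical time-reversal identity, stated in a form which also serves Section 4. In it, the anti-damped equation is obtained by replacing $\Gamma$ with $-\Gamma$.

**Lemma 3.4** *Let $f$ be smooth and let $\Gamma,\sigma$ be constant matrices. Suppose that the equation*
$$dq=p\,dt,\qquad dp=(f(q)-\Gamma p)\,dt+\sigma\,dW$$
*and its anti-damped version are non-explosive and have continuous transition densities. Then*
$$\rho_t(x,y)=e^{t\operatorname{tr}\Gamma}\,\hat\rho_t(Ry,Rx).$$

**Proof** Fix the path $W$. The pair $(q,p-\sigma W)$ solves an ODE whose vector field has divergence $-\operatorname{tr}\Gamma$. Thus $x(0)\mapsto x(t)$ is a diffeomorphism of its open domain onto its image, with Jacobian $e^{-t\operatorname{tr}\Gamma}$.

A path $x(s)$ solves the equation on $[0,t]$ if and only if $Rx(t-s)$ solves the anti-damped equation driven by $W(t)-W(t-s)$. This driving path is again a Brownian motion. Change variables in $\int g(x(0),x(t))\,dx(0)$, for $g\ge0$, and take expectations. This gives the identity almost everywhere, and continuity gives it everywhere. □

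We will use the inequality $\rho_{t+s}(x,y)\ge\int\rho_t(x,z)\rho_s(z,y)\,dz$ at every point. It follows from almost everywhere equality, continuity and Fatou's lemma.

**Lemma 3.5** *Let Condition 3.1 hold and put $\theta_+=ae^{-a/2}/(2C_1)$. For $0<\theta<\theta_+$ and $0\le s\le1$,*
$$P_se^{\theta V}\le Ce^{\theta V},\qquad P_1e^{\theta V}\le Ce^{\theta e^{-a/2}V},\qquad Q_1e^{-\theta V}\le Ce^{-\theta e^{a/2}V}.$$
*Furthermore, for every $\theta>0$ there is an $s_0\in(0,1]$ such that $P_se^{\theta V}\le Ce^{2\theta V}$ for $s\le s_0$.*

**Proof** Let $\hat V=V\circ R$. Then $\hat{\mathcal L}\hat V=2\operatorname{tr}A-(\mathcal LV)\circ R\ge a\hat V-C$. For a positive $C^1$ function $\vartheta(t)$, (3.2) gives
$$(\partial_t+\mathcal L)e^{\vartheta V}\le\big[(\vartheta'-a\vartheta+C_1\vartheta^2)V+C\vartheta\big]e^{\vartheta V},$$
$$(\partial_t+\hat{\mathcal L})e^{-\vartheta\hat V}\le\big[(-\vartheta'-a\vartheta+C_1\vartheta^2)\hat V+C\vartheta\big]e^{-\vartheta\hat V}.$$
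Suppose the coefficient of $V$, or of $\hat V$, is non-positive. Then the corresponding exponential, evaluated along the process and multiplied by $e^{-Ct}$, is a non-negative local supermartingale.

In the first inequality take $\vartheta=\theta$, and then $\vartheta=\theta e^{-a(1-t)/2}$. These give the first two claims. In the second take $\vartheta=\theta e^{a(1-t)/2}$ and use Lemma 3.4, which gives the third. For the last claim take $\vartheta=\theta(2-t/s_0)$ in the first inequality, with $s_0\le1/(4C_1\theta)$. □

**Lemma 3.6** *Under Condition 3.1, $\rho_1(x,y)\ge e^{-C(V(x)+V(y))}$ for all $x,y$.*

**Proof** We steer the process to a fixed compact set at a cost proportional to its energy. For $0\le t\le\frac13$ put
$$s=\frac13+\frac1{V(x)}-t,\qquad\kappa=\frac{\kappa_0}{s},$$
with $\kappa_0\ge2$ to be chosen. Then $\kappa\ge1$. Starting from $x$, consider
$$dq=p\,dt,\qquad dp=\big(-\nabla F(q)-\kappa p-\kappa^2q\big)dt+\sigma\,dW, \tag{3.3}$$
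with generator $\mathcal L_t$. Define
$$\Psi=1+H+\frac\kappa2\langle q,p\rangle+\frac{3\kappa^2}4|q|^2 .$$
Uniformly in $\kappa$, $\Psi$ is comparable with $1+H+\kappa^2|q|^2$. Direct calculation gives
$$\mathcal L_t\Psi=-\frac\kappa2\big(|p|^2+\langle q,\nabla F\rangle+\kappa^2|q|^2\big)+\operatorname{tr}A\le-c\kappa\Psi+C\kappa .$$
Since $\kappa'=\kappa^2/\kappa_0$, we also have $|\partial_t\Psi|\le C\kappa\Psi/\kappa_0$. The constants in these two bounds do not depend on $\kappa_0$. Fix $\kappa_0$ so large that
$$(\partial_t+\mathcal L_t)\Psi\le-2\Psi/s+C/s .$$
Then $(\partial_t+\mathcal L_t)(\Psi/s^2)\le C/s^3$. Thus (3.3) does not explode, and
$$\mathbb E\Psi(t)\le C\big(s^2V(x)+1\big).$$
In particular $\mathbb E\Psi(\frac13)\le C$. Hence there is a set $K=\{H\le h\}$, independent of $x$, which contains the solution of (3.3) at time $\frac13$ with probability at least $\frac12$.

The drift of (3.3) differs from that of (3.1), and from that of the anti-damped equation, by a vector in the $p$ directions of squared length at most $C\kappa^2\Psi$. By Girsanov's theorem, the relative entropy of the law of (3.3) with respect to either path law is at most
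$$C\int_0^{1/3}\kappa^2\,\mathbb E\Psi\,dt\le C\int_0^{1/3}\big(V(x)+s^{-2}\big)dt\le CV(x).$$
For probability measures $\nu,\mu$ and any event $E$,
$$\nu(E)\log\frac1{\mu(E)}\le\mathrm{Ent}(\nu|\mu)+\log2 . \tag{3.4}$$
It follows that $P_{1/3}(x,K)\ge e^{-CV(x)}$ and $\hat P_{1/3}(x,K)\ge e^{-CV(x)}$.

By Girsanov's theorem again, $P_t(x,\cdot)$ and $\hat P_t(x,\cdot)$ are equivalent to the non-degenerate Gaussian law of the system $dq=p\,dt$, $dp=\sigma\,dW$. Together with Lemma 3.4, this gives
$$\rho_{1/3}(z,w)\ge\int\rho_{1/6}(z,v)\rho_{1/6}(v,w)\,dv>0$$
for all $z,w$. Since $RK=K$, we conclude that
$$\rho_1(x,y)\ge P_{1/3}(x,K)\,\Big(\min_{K\times K}\rho_{1/3}\Big)\,\hat P_{1/3}(Ry,K)\ge e^{-C(V(x)+V(y))}.\qquad\square$$

**Lemma 3.7** *Under Conditions 3.1 and 3.2, $\rho_t(x,y)\le e^{\gamma dt+CV(x)}$ for all $x,y$ and $t\ge1$.*

**Proof** Let $G=-\gamma p-\nabla F+b$ and $m=16d$. By Condition 3.2, $|G|^m\le e^{\theta V}$ for some $\theta$. Fix $x$ and abbreviate $\rho_u=\rho_u(x,\cdot)$. Norms in this proof refer to Lebesgue measure. The last part of Lemma 3.5 provides an $s_0\le1$ such that
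$$\big\||G|^m\rho_u\big\|_1\le e^{CV(x)},\qquad0<u\le s_0. \tag{3.5}$$

Let $S_u$ be the semigroup of $dq=p\,dt$, $dp=\sigma\,dW$. Then $S_ug(q,p)=(\Gamma_u*g)(q+up,p)$, where $\Gamma_u$ is a Gaussian density of width $u^{3/2}$ in $q$ and $u^{1/2}$ in $p$. For $1\le r\le r'\le\infty$, Young's inequality gives
$$\|S_ug\|_{r'}+u^{1/2}\|\nabla_pS_ug\|_{r'}\le Cu^{-2d(1/r-1/r')}\|g\|_r . \tag{3.6}$$
For $g\in C_c^\infty$ and $0<s<t\le s_0$, Itô's formula gives
$$\int g\rho_t=\int(S_{t-s}g)\rho_s+\int_s^t\!\int\langle G,\nabla_pS_{t-u}g\rangle\rho_u\,du . \tag{3.7}$$

For $j=0,\dots,8d$ put $\eta_j=1-j/(8d)$ and $t_j=(j+1)s_0/(8d+1)$. We claim that
$$\|\rho_u\|_{1/\eta_j}\le e^{CV(x)}\qquad\text{for }u\in[t_j,s_0].$$
This is clear for $j=0$. Assume it for $j$, and put $\eta'=\frac1m+(1-\frac1m)\eta_j$. By Hölder's inequality and (3.5),
$$\|G\rho_u\|_{1/\eta'}\le\big\||G|^m\rho_u\big\|_1^{1/m}\,\|\rho_u\|_{1/\eta_j}^{1-1/m}\le e^{CV(x)} .$$
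Use (3.7) with $s=t_j$ and $t\in[t_{j+1},s_0]$, and use (3.6) with $1/r=1-\eta_{j+1}$. Since $2d(\eta'-\eta_{j+1})\le\frac38$, the singularity in the time integral is at worst $(t-u)^{-7/8}$. Hence $|\int g\rho_t|\le e^{CV(x)}\|g\|_r$, which is the claim for $j+1$.

The case $j=8d$ gives $\|\rho_{s_0}\|_\infty\le e^{CV(x)}$. By Lemma 3.4, evolving a density for time $u$ multiplies its supremum by at most $e^{\gamma du}$. The result follows. □

Condition 3.2 cannot be relaxed, even at equilibrium.

**Proposition 3.8** *Let $\omega:[0,\infty)\to[1,\infty)$ tend to infinity. Take $d=2$, $\gamma=3$, $\sigma=\sqrt6\,I$ and $b=0$. There is an $F$ satisfying Condition 3.1 and $|\nabla F|\le Ce^{F\omega(F)}$ such that, for every $t>0$,*
$$\sup_{0<\mathrm{Ent}(\mu|\pi)<\infty}\frac{\mathrm{Ent}(\mu P_t|\pi)}{\mathrm{Ent}(\mu|\pi)}=1 .$$
*Consequently parts (d) and (e) of Theorem 3.3 fail for this $F$.*

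**Proof** We cut very narrow channels into a harmonic potential. Let $\phi$ be smooth, even and non-increasing on $[0,\infty)$, with $\phi=1$ on $[-\frac12,\frac12]$ and $\phi=0$ off $(-1,1)$.

For $j\ge2$ choose $R_j\ge10j$ such that the intervals $[R_j/2,2j^2R_j]$ are disjoint and $\omega\ge32j^3$ on $[R_j^2/16,\infty)$. Let $\chi_j$ be smooth with values in $[0,1]$, supported in the $j$th interval and equal to $1$ on $[R_j,j^2R_j]$. We can arrange $|s\chi_j'(s)|\le C$. Put $N_j=\exp(j^3R_j^2)$ and
$$F(q)=\tfrac12|q|^2-\sum_{j\ge2}j\,\chi_j(q_1)\,\phi(N_jq_2).$$
On the support of the $j$th term, $j\le|q|/5$. Also $s\phi'(s)\le0$. Thus
$$\tfrac14|q|^2\le F\le\tfrac12|q|^2,\qquad\langle q,\nabla F\rangle\ge|q|^2-C|q|,$$
which gives Condition 3.1. On the same support $\log(jN_j)\le32j^3F\le F\omega(F)$, which gives the bound on $\nabla F$.

Here $\pi\propto e^{-H}$. Let $\mu_j$ be $\pi$ conditioned on the set
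$$|q_1-jR_j|\le1,\qquad|p_1|,|p_2|\le1,\qquad|q_2|\le1/(2N_j).$$
Then
$$\mathrm{Ent}(\mu_j|\pi)\le\log N_j+j^2R_j^2+C=(1+o(1))\log N_j .$$

Fix $t$ and start the process from $\mu_j$. While $q_1\in[R_j,j^2R_j]$, the two coordinates decouple and $q_1$ is an overdamped linear oscillator. Its noise-free solution from $(1,0)$ stays in $[c(t),1]$ on $[0,t]$, for some $c(t)>0$. So $q_1$ remains in $[R_j,j^2R_j]$ up to time $t$ with probability tending to $1$.

Until $q_1$ leaves this interval, the function $h=\frac12(p_2^2+q_2^2)+j(1-\phi(N_jq_2))$ satisfies $\mathcal Lh\le3$. Initially $h\le1$, so the probability that $h$ reaches $j$ during this period is at most $(1+3t)/j$. Hence $\mu_jP_t\{|q_2|\le1/N_j\}\to1$, whereas $\pi\{|q_2|\le1/N_j\}\le C/N_j$. By (3.4),
$$\mathrm{Ent}(\mu_jP_t|\pi)\ge(1-o(1))\log N_j .$$
This proves the first assertion. Finally, (1.2) would give $\rho_t/\pi\to1$ in $L^4(\pi\otimes\pi)$. By Step 5 of the Appendix, this implies hypercontractivity, which in turn implies a strict contraction of entropy. □

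## 4 Degenerate Heat Baths

We now consider
$$dq=p\,dt,\qquad dp=\big(-\nabla F(q)-\Gamma p\big)dt+\sigma\,dW, \tag{4.1}$$
where $\Gamma$ is symmetric and non-negative, and $\sigma\in\mathbb R^{d\times m}$ may have low rank. Again $A=\frac12\sigma\sigma^T$.

**Condition 4.1**

*(i) $F\in C^\infty$ is non-negative and tends to infinity, and $e^{-\beta F}$ is integrable for some $\beta>0$.*

*(ii) There are temperatures $0<T_-\le T_+$ such that $T_-\Gamma\le A\le T_+\Gamma$.*

*(iii) The noise vector fields, and their iterated brackets with one another and with the drift, span $\mathbb R^{2d}$ at every point.*

*(iv) There are $\tau,\theta_0,\delta_0,C>0$ such that $P_\tau e^{\theta_0H}\le Ce^{(\theta_0-\delta_0)H}$.*

Only the forward process appears in this condition. The Hamiltonian structure will supply the backward estimates.

**Theorem 4.2** *Let Condition 4.1 hold. Then (4.1) has a unique invariant probability measure $\pi$, with a continuous density, and the following hold.*

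*(a) For every $\theta\in(0,1/T_+)$,*
$$c\,(1+H)^{-C}e^{-H/T_-}\le\pi\le C_\theta\,e^{-\theta H}.$$

*(b) For each $r\in(1,\infty)$ there are $C_r,\lambda_r>0$ such that, for all $g\in L^r(\pi)$ and $t\ge0$,*
$$\|P_tg-\pi(g)\|_{L^r(\pi)}\le C_re^{-\lambda_rt}\|g\|_{L^r(\pi)}.$$

*(c) For all $x,y$ and $t\ge\tau$,*
$$\rho_t(x,y)\ge\big[1-Ce^{-\lambda t}(1+H(x)+H(y))\big]\pi(y).$$

**Proof** We compare (4.1) with the equations having friction $-\Gamma$ and friction $\beta A$. We mark these with a hat and a bar respectively. None of the three explodes, since each generator maps $1+H$ below $C(1+H)$.

By (ii), $\Gamma$, $A$ and $\sigma$ have the same range. So the three drifts differ by smooth combinations of the noise fields. This has two consequences. First, (iii) holds for all three equations, and their densities are smooth in $(t,x,y)$ [12]. Second, their path laws are equivalent on bounded time intervals.

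Put $D_t=\int_0^t\langle p,\Gamma p\rangle\,ds$. The Girsanov density of $\hat{\mathbb P}$ with respect to $\mathbb P$ is $Z=\exp(M-\frac12\langle M\rangle)$, where $M$ is a local martingale with
$$\langle M\rangle_t=2\int_0^t\langle\Gamma p,A^{-1}\Gamma p\rangle\,ds\le\frac{2D_t}{T_-} . \tag{4.2}$$
The inverse is taken on the range of $A$.

We verify the assumptions of Section 2 for $P=P_\tau$, $U=1+H$ and $\theta_+=1/T_+$. Assumption 2.1 is Lemma 4.3 below. Write $H_t=H(x(t))$. For real $\theta$,
$$\begin{aligned}
\mathcal Le^{\theta H}&=\big[\theta\operatorname{tr}A-\theta\langle p,\Gamma p\rangle+\theta^2\langle p,Ap\rangle\big]e^{\theta H},\\
\hat{\mathcal L}e^{\theta H}&=\big[\theta\operatorname{tr}A+\theta\langle p,\Gamma p\rangle+\theta^2\langle p,Ap\rangle\big]e^{\theta H}.
\end{aligned} \tag{4.3}$$

*Dissipation.* We claim that for every $s>0$ there is a $\delta>0$ with
$$\mathbb E^xe^{-sD_\tau}+\hat{\mathbb E}^xe^{-sD_\tau}\le Ce^{-\delta H(x)}. \tag{4.4}$$
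By monotonicity and Jensen's inequality, it suffices to bound each term for one value of $s$. Put $s_0=\theta_0(1+\theta_0T_+)/2$. By (4.3), $\exp(-\theta_0H_t-2s_0D_t)$ is a $\mathbb P$-supermartingale. The Cauchy–Schwarz inequality and (iv) give
$$\mathbb E^xe^{-s_0D_\tau}\le\big(\mathbb E^xe^{-\theta_0H_\tau-2s_0D_\tau}\big)^{1/2}\big(\mathbb E^xe^{\theta_0H_\tau}\big)^{1/2}\le Ce^{-\delta_0H(x)/2}.$$
For $s>1/T_-$, (4.2) gives
$$\hat{\mathbb E}^xe^{-sD_\tau}\le\big(\mathbb E^xe^{2M_\tau-2\langle M\rangle_\tau}\big)^{1/2}\big(\mathbb E^xe^{\langle M\rangle_\tau-2sD_\tau}\big)^{1/2}\le\big(\mathbb E^xe^{-2(s-1/T_-)D_\tau}\big)^{1/2}.$$
This proves (4.4).

*Assumption 2.2.* Let $0<\theta<\theta'<1/T_+$ and put $c'=\theta'(1-\theta'T_+)$. By (4.3),
$$\exp\big(\theta'H_t+c'D_t-\theta't\operatorname{tr}A\big)\qquad\text{and}\qquad\exp\big(-\theta'H_t+c'D_t\big)$$
are supermartingales under $\mathbb P$ and $\hat{\mathbb P}$ respectively. The first gives the moment bound required in Corollary 2.6. With $s=c'\theta/(\theta'-\theta)$, Hölder's inequality yields
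$$\mathbb E^xe^{\theta H_\tau}\le Ce^{\theta H(x)}\big(\mathbb E^xe^{-sD_\tau}\big)^{1-\theta/\theta'},\qquad
\hat{\mathbb E}^xe^{-\theta H_\tau}\le e^{-\theta H(x)}\big(\hat{\mathbb E}^xe^{-sD_\tau}\big)^{1-\theta/\theta'}.$$
Assumption 2.2 now follows from (4.4) and Lemma 3.4. Lemma 2.3 gives the upper bound in (a).

*The lower bound.* As in Theorem 3.3, $\pi$ is continuous. It is positive, because $\pi(y)=\int\rho^{(n)}(x,y)\pi(dx)$ and Assumption 2.1 holds. By Lemma 3.4, the function $u=\pi\circ R$ satisfies $\hat P_\tau u\le u$.

Jensen's inequality and (iv) provide an $\alpha\in(0,1)$ and a compact set $K$ such that $P_\tau(1+H)\le\alpha(1+H)$ off $K$. Let $S$ be the first time in $\{0,\tau,2\tau,\dots\}$ at which the process lies in $K$. Then $\mathbb E^x\alpha^{-S/\tau}\le1+H(x)$, so $\mathbb E^xS\le C\log(1+H(x))$. Itô's formula for $H$, with localization, gives
$$\mathbb E^xD_S\le H(x)+(\operatorname{tr}A)\,\mathbb E^xS\le H(x)+C\log(1+H(x)).$$
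In particular $M$ stopped at $S$ is bounded in $L^2$. By optional stopping, Jensen's inequality and (4.2),
$$\frac{u(x)}{\min_Ku}\ \ge\ \hat{\mathbb P}^x(S<\infty)\ =\ \mathbb E^xZ_S\ \ge\ \exp\Big(-\frac{\mathbb E^xD_S}{T_-}\Big).$$
This is the lower bound in (a), and it implies Assumption 2.4. Corollary 2.6 gives (b) and (c). □

It remains to prove positivity of the densities. The first half of the argument follows [8, 4].

**Lemma 4.3** *Under Condition 4.1(i)–(iii), $P_\tau$ satisfies Assumption 2.1.*

**Proof** The barred process preserves the finite measure $e^{-\beta H}dx$. Given a non-empty open set $O$, let $E$ be the set of $x$ such that $\bar P_t(x,O)=0$ for all $t\ge0$. This set is absorbing and disjoint from $O$. Hence $\bar P_1\mathbf 1_E\ge\mathbf 1_E$, and invariance forces equality almost everywhere.

The function $\bar P_1\mathbf 1_E$ is continuous, so it takes only the values $0$ and $1$, and it vanishes on $O$. By connectedness it vanishes identically, so $E$ is empty. By equivalence of path laws, each of the three processes reaches every non-empty open set from every point.

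Choose non-empty open sets $B,B'$ and an open interval $I$ such that $\rho_t>0$ on $B\times B'$ for $t\in I$. There is an open interval $J$ such that $P_s(z,B)>0$ for $s\in J$ and all $z$ in a non-empty open subset of $B'$. So $P_t(z,B)>0$ for $z\in B$ and $t\in I+J$. The same then holds for every $t$ in the additive semigroup generated by $I+J$, and this semigroup contains a half-line.

Let $K$ be compact. A finite covering shows that $P_t(x,B)>0$ for all $x\in K$ and all large $t$. By Lemma 3.4 and another finite covering, there are finitely many times $s_i$ such that each $y\in K$ has $\int_{B'}\rho_{s_i}(w,y)\,dw>0$ for some $i$. Concatenating, $\rho_t>0$ on $K\times K$ for all large $t$.

Finally, choose a compact $K'\supset K$ such that $\int_{K'}\rho_\tau(z,y)\,dz>0$ for all $y\in K$. Applying the previous paragraph to $K'$, we find that
$$\rho^{(n)}(x,y)\ge\int_{K'}\rho_{(n-1)\tau}(x,z)\rho_\tau(z,y)\,dz>0$$
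on $K\times K$ for all large $n$. □

**Example** Consider (1.1) under Condition 3.1. Iterating Lemma 3.5 by Jensen's inequality gives $P_ne^{\theta V}\le C\exp(\theta e^{-an/2}V)$. Since $V$ is comparable with $1+H$, Condition 4.1(iv) holds for large $\tau$. Thus Theorem 4.2(a) applies, with $T_\pm$ the extreme eigenvalues of $\sigma\sigma^T/(2\gamma)$.

For $F=\frac12|q|^2$ and diagonal $\sigma$, the measure $\pi$ is a product of Gibbs measures at different temperatures. Hence neither $1/T_-$ nor $1/T_+$ can be improved. □

**Example** Consider the chain
$$F(q)=\sum_{i=1}^dF_1(q_i)+\sum_{i=1}^{d-1}F_2(q_{i+1}-q_i),$$
where $F_1,F_2$ are non-negative polynomials with $2\le\deg F_1\le\deg F_2$. Let friction $\gamma_i>0$ and independent noises $\sqrt{2\gamma_iT_i}\,dW_i$ act only for $i\in\{1,d\}$, with arbitrary $T_1,T_d>0$.

This system satisfies Conditions C1–C5 of Cuneo, Eckmann, Hairer and Rey-Bellet [4]. For every network satisfying those conditions, Section 4 of [4] proves the bracket condition. Section 5 of [4] proves that, for $\tau>0$ and $0<\theta<1/T_+$, there is a $\delta>0$ such that
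$$P_\tau e^{\theta H}(x)\le e^{(\theta-\delta)H(x)}\quad\text{whenever }H(x)\text{ is large enough}.$$
On bounded sets, $P_\tau e^{\theta H}$ is bounded by (4.3). So Condition 4.1 holds, and Theorem 4.2 applies to chains of any length. □

## References

[1] R. Ahlswede and P. Gács, *Spreading of sets in product spaces and hypercontraction of the Markov operator*. Ann. Probab. **4** (1976), 925–939.

[2] D. Bakry, P. Cattiaux and A. Guillin, *Rate of convergence for ergodic continuous Markov processes: Lyapunov versus Poincaré*. J. Funct. Anal. **254** (2008), 727–759.

[3] F. Baudoin, M. Gordina and D.P. Herzog, *Gamma calculus beyond Villani and explicit convergence estimates for Langevin dynamics with singular potentials*. arXiv:1907.03092.

[4] N. Cuneo, J.-P. Eckmann, M. Hairer and L. Rey-Bellet, *Non-equilibrium steady states for networks of oscillators*. Electron. J. Probab. **23** (2018), no. 55.

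[5] J. Dolbeault, C. Mouhot and C. Schmeiser, *Hypocoercivity for linear kinetic equations conserving mass*. Trans. Amer. Math. Soc. **367** (2015), 3807–3828.

[6] J.-P. Eckmann and M. Hairer, *Non-equilibrium statistical mechanics of strongly anharmonic chains of oscillators*. Comm. Math. Phys. **212** (2000), 105–164.

[7] Z. Fan, B. Li and J. Lu, *Sharp hypocoercive convergence estimates for underdamped Langevin dynamics via the modified $L^2$ method*. arXiv:2604.10068.

[8] M. Hairer, *A probabilistic argument for the controllability of conservative systems*. Preprint, 2005.

[9] M. Hairer and J.C. Mattingly, *Yet another look at Harris' ergodic theorem for Markov chains*. In Seminar on Stochastic Analysis, Random Fields and Applications VI, Birkhäuser, 2011, 109–117.

[10] D.P. Herzog and J.C. Mattingly, *Ergodicity and Lyapunov functions for Langevin dynamics with singular potentials*. Comm. Pure Appl. Math. **72** (2019), 2231–2255.

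[11] X. Huang, E. Kopfer, P. Monmarché and P. Ren, *Log-Sobolev inequalities and exponential ergodicity for non-degenerate and degenerate McKean–Vlasov SDEs*. Preprint, 2025.

[12] K. Ichihara and H. Kunita, *A classification of the second order degenerate elliptic operators and its probabilistic characterization*. Z. Wahrsch. Verw. Gebiete **30** (1974), 235–254.

[13] A. Iacobucci, S. Olla and G. Stoltz, *Convergence rates for nonequilibrium Langevin dynamics*. arXiv:1702.03685.

[14] I. Kontoyiannis and S.P. Meyn, *Geometric ergodicity and the spectral gap of non-reversible Markov chains*. Probab. Theory Related Fields **154** (2012), 327–339.

[15] J. Lu, *A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics*. arXiv:2605.01933.

[16] J.C. Mattingly, A.M. Stuart and D.J. Higham, *Ergodicity for SDEs and approximations: locally Lipschitz vector fields and degenerate noise*. Stochastic Process. Appl. **101** (2002), 185–232.

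[17] A. Menegaki, *Quantitative rates of convergence to non-equilibrium steady state for a weakly anharmonic chain of oscillators*. J. Stat. Phys. **181** (2020), 53–94.

[18] S.P. Meyn and R.L. Tweedie, *Markov Chains and Stochastic Stability*. Springer, 1993.

[19] P. Monmarché, *$L^2$ geometric ergodicity for the kinetic Langevin process with non-equilibrium steady states*. arXiv:2501.18004.

[20] L. Rey-Bellet and L.E. Thomas, *Asymptotic behavior of thermal nonequilibrium steady states for a driven chain of anharmonic oscillators*. Comm. Math. Phys. **215** (2000), 1–24.

[21] L. Rey-Bellet and L.E. Thomas, *Exponential convergence to non-equilibrium stationary states in classical statistical mechanics*. Comm. Math. Phys. **225** (2002), 305–329.

[22] C. Villani, *Hypocoercivity*. Mem. Amer. Math. Soc. **202** (2009), no. 950.

[23] F.-Y. Wang, *Hypercontractivity and applications for stochastic Hamiltonian systems*. J. Funct. Anal. **272** (2017), 5360–5383.

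[24] L. Wu, *Large and moderate deviations and exponential convergence for stochastic damping Hamiltonian systems*. Stochastic Process. Appl. **91** (2001), 205–238.

## A Appendix: Proof of Theorem 2.5

Step 1 proves Lemma 2.3, and Step 2 constructs the Lyapunov function of the reversed chain. Step 3 deduces parts (i)–(iii). Steps 4 and 5 prove part (iv).

**Step 1** The functions $\rho^{(n)}$ are lower semicontinuous. So Assumption 2.1 gives a positive lower bound for $\rho^{(n)}$ on $K\times K$, for each large $n$. Assumption 2.2 gives $Pe^{\theta U}\le\frac12e^{\theta U}+C$. Hence (2.1) holds with $w=e^{\theta U}$, and it remains to bound the density.

Choose $h$ such that $Qe^{-\theta U}\le e^{-\theta U}$ on $\{U>h\}$. Let $f$ be a probability density with $f\le Me^{-\theta U}$. Then $Qf\le Me^{-\theta U}$ on $\{U>h\}$. If $U(y)\le h$, split the integral defining $Qf(y)$ at the level $U(x)=h'$. Since $Qe^{-\theta U/2}$ is bounded, this gives
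$$Qf(y)\le\max_{U(x)\le h',\,U(y)\le h}\rho(x,y)+CMe^{-\theta h'/2}.$$
Choose $h'$ so that the second term is at most $\frac12Me^{-\theta h}$. For all large $M$ the first term obeys the same bound. For such $M$, the inequality $f\le Me^{-\theta U}$ is preserved by $Q$.

Start from a bounded, compactly supported density $f$. Then $Q^nf\to\pi$ in $L^1$, so $\pi\le Me^{-\theta U}$ almost everywhere. One more application of $Q$ gives the bound everywhere. This proves Lemma 2.3.

**Step 2** Write $k=k_1$, and define the reversed kernel
$$P_*(y,dx)=k(x,y)\pi(dx).$$
It is Markov and preserves $\pi$. Moreover $P_*g=Q(\pi g)/\pi$ and $P_*^n(y,dx)=k_n(x,y)\pi(dx)$. For $l,l'\ge0$ and $m\ge1$,
$$k_{l+m+l'}(x,y)=\iint P^l(x,dz)\,k_m(z,w)\,P_*^{l'}(y,dw). \tag{A.1}$$

Fix $0<\theta<\theta_1<\theta_+$, and an $M$ such that $\pi\le Me^{-\theta_1U}$. Put
$$\Phi=e^{\theta U},\qquad\Phi_*=\frac{Me^{-\theta U}}{\pi}.$$
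By Lemma 2.3 and Assumption 2.4,
$$(\theta_1-\theta)U\le\log\Phi_*\le CU. \tag{A.2}$$
Assumption 2.2 says that, for some $\delta>0$,
$$P\Phi\le Ce^{-\delta U}\Phi,\qquad P_*\Phi_*\le Ce^{-\delta U}\Phi_* . \tag{A.3}$$
By (A.2) there is an $\alpha\in(0,1)$ such that $P\Phi\le C\Phi^\alpha$ and $P_*\Phi_*\le C\Phi_*^\alpha$. Iterating with Jensen's inequality,
$$P^l\Phi\le C\Phi^{\alpha^l},\qquad P_*^l\Phi_*\le C\Phi_*^{\alpha^l},\qquad P^lU+P_*^lU\le C(1+\alpha^lU). \tag{A.4}$$

Jensen's inequality also gives $PU\le\alpha U+C$ and $P_*\log\Phi_*\le\alpha\log\Phi_*+C$. Since $\pi$ is bounded, Assumption 2.1 supplies the minorization for $P_*$ on compact sets. Apply (2.1) to both kernels, and use (A.2) to return to the weight $U$. The result is
$$\begin{aligned}
\int|k_n(x,y)-1|\,U(y)\,\pi(dy)&\le Ce^{-\lambda n}U(x),\\
\int|k_n(x,y)-1|\,U(x)\,\pi(dx)&\le Ce^{-\lambda n}U(y).
\end{aligned} \tag{A.5}$$

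**Step 3** For (i), write $n=m+2l$ with $l=\lfloor n/3\rfloor$, and replace $k_m$ by $\min(k_m,1)$ in (A.1). By (A.5),
$$\iint\min(k_m,1)\,d\pi\,d\pi\ge1-Ce^{-\lambda m}.$$
The integrand takes values in $[0,1]$. So, by (A.5) again, replacing $P^l(x,\cdot)$ and $P_*^l(y,\cdot)$ by $\pi$ changes the integral by at most $Ce^{-\lambda l}(U(x)+U(y))$. This proves (i).

Part (ii) follows from the Schur test. By the Cauchy–Schwarz inequality and the first bound in (A.5),
$$|P^ng(x)-\pi(g)|^2\le Ce^{-\lambda n}U(x)\int|k_n(x,y)-1|\,\frac{g(y)^2}{U(y)}\,\pi(dy).$$
Integrate against $\pi(dx)$ and use the second bound. This proves (ii) for $r=2$. The operator $P^n-\pi$ has norm at most $2$ on $L^1(\pi)$ and on $L^\infty(\pi)$. The Riesz–Thorin theorem gives the other values of $r$.

Under the hypothesis of (iii), $\log k\ge-C(U(x)+U(y))$, because $\pi$ is bounded. Use (A.1) with $m=1$ and $|l-l'|\le1$, followed by Jensen's inequality and (A.4). For small enough $\lambda$ this gives
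$$\log k_n(x,y)\ge-C(1+v),\qquad v=e^{-\lambda n}\big(U(x)+U(y)\big).$$
Part (i) gives $k_n\ge1-C_0v$. If $C_0v\le\frac12$, then $\log k_n\ge-2C_0v$. Otherwise $1+v\le(2C_0+1)v$. In both cases (iii) follows.

**Step 4** Under the hypothesis of (iv), Assumption 2.4 gives $k(x,y)\le e^{B'(U(x)+U(y))}$ for some $B'$. This bound may be too large to integrate against $P$ or $P_*$. We therefore apply it only on the step where the path is lowest.

With $\delta$ as in (A.3), fix $n_0$ such that $\delta(n_0-3)/2\ge B'$. Put $z_0=x$ and $z_{n_0}=y$, so that
$$k_{n_0}(x,y)=\int\prod_{i=0}^{n_0-1}k(z_i,z_{i+1})\prod_{i=1}^{n_0-1}\pi(dz_i).$$
For $0\le j<n_0$, let $E_j$ be the set of paths on which $U(z_i)+U(z_{i+1})$ is minimal at $i=j$. These sets cover all paths. The indices outside $\{j,j+1\}$ contain at least $(n_0-3)/2$ disjoint consecutive pairs. Hence, on $E_j$,
$$k(z_j,z_{j+1})\le\prod_{i<j}e^{\delta U(z_i)}\prod_{i>j+1}e^{\delta U(z_i)} .$$

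Insert this bound and drop the restriction to $E_j$. The integral then factors into $j$ steps of $P$ from $x$ and $n_0-j-1$ steps of $P_*$ from $y$. It is at most
$$\big[(e^{\delta U}P)^j1\big](x)\;\big[(e^{\delta U}P_*)^{n_0-j-1}1\big](y)\le C^{n_0-1}\Phi(x)\Phi_*(y).$$
Here we used $\Phi,\Phi_*\ge1$ and (A.3). Summing over $j$,
$$k_{n_0}(x,y)\le C\Phi(x)\Phi_*(y).$$

Since $\int k_{n_0}(z,y)\pi(dz)=1$, the estimate (2.1) with $w=\Phi$ gives
$$|k_{m+n_0}(x,y)-1|\le Ce^{-\lambda m}\Phi(x)\Phi_*(y).$$
Apply $P^l$ in $x$ and $P_*^l$ in $y$, taking $l=\lfloor(n-n_0)/3\rfloor$ and $m=n-n_0-2l$. By (A.1), (A.2) and (A.4), for $n\ge n_0$,
$$|k_n(x,y)-1|\le Ce^{-\lambda n}\exp\Big(Ce^{-\lambda n}\big(U(x)+U(y)\big)\Big). \tag{A.6}$$
For $\varepsilon,v\ge0$ we have $\log(1+\varepsilon e^v)\le\varepsilon+v$. The pointwise bound in (iv) follows.

**Step 5** The remaining deductions are standard; compare [1, 23]. Since $\pi(\Phi)<\infty$, (A.6) shows that $k_n\to1$ in $L^4(\pi\otimes\pi)$. So $\|P^n-\pi\|_{L^2(\pi)\to L^4(\pi)}\le\frac12$ for large $n$.

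Fix such an $n$. Write $g=\bar g+h$ with $\bar g=\pi(g)$, and put $v=\|P^nh\|_4\le\frac12\|h\|_2$. Since $\pi(P^nh)=0$,
$$\|P^ng\|_4^4\le\bar g^4+6\bar g^2v^2+4|\bar g|v^3+v^4\le\bar g^4+8\bar g^2v^2+3v^4\le\big(\bar g^2+\|h\|_2^2\big)^2=\|g\|_2^4 .$$
Thus $\|P^n\|_{L^2(\pi)\to L^4(\pi)}=1$.

For bounded $g$, Jensen's inequality and this bound give
$$\pi(e^{2P^ng})\le\|P^ne^{g/2}\|_4^4\le\pi(e^g)^2 .$$
By the variational formula for relative entropy,
$$2\mu(P^ng)\le\mathrm{Ent}(\mu|\pi)+2\log\pi(e^g).$$
Taking the supremum over $g$ yields $\mathrm{Ent}(\mu P^n|\pi)\le\frac12\mathrm{Ent}(\mu|\pi)$. Relative entropy does not increase along the chain, so iteration gives exponential decay. This completes the proof. □
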